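# The Optimal Memory–Convergence Trade-off for Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic-regularized optimal transport (OT) seek quadratic convergence from iterations that scan the cost matrix and keep only a small part of the Hessian. We show that these two goals are incompatible, and we determine the trade-off between them. Consider arbitrary algorithms that read an $n\times n$ cost matrix row by row and carry $n^{1+\theta}$ bits of memory, where $0<\theta<1$. For regularization down to order $1/\log n$ and $\log(1/\varepsilon)=n^{o(1)}$, the optimal number of passes for marginal error $\varepsilon$ is $(2/\theta+o(1))\log_n(1/\varepsilon)+O(1)$. For the optimal value, the leading constant is $1/\theta$. The lower bound covers all randomized algorithms and persists under arbitrarily accurate warm starts. A sparse Newton method attains it from a cold start. The obstruction is also typical: once small independent noise is added to any cost matrix, the number of correct digits grows at most linearly over polynomially many passes.

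## 1 Introduction

Let $a,b\in\mathbb R^n$ be positive probability vectors, $M\in\mathbb R^{n\times n}$ a nonnegative cost matrix, and $\eta>0$. Entropic-regularized OT [7] is the problem

$$\min_{T\ge0}\ \langle T,M\rangle+\eta\sum_{i,j}T_{ij}(\log T_{ij}-1)\quad\text{subject to}\quad T\mathbf 1=a,\quad T^T\mathbf 1=b.$$

The Sinkhorn algorithm scans $M$ once per iteration, keeps $O(n)$ numbers, and converges linearly. Newton's method on the dual converges quadratically, but works with a dense Hessian.

Tang et al. [22] asked whether Newton's iteration count can be obtained at Sinkhorn's cost per iteration. Their SNS algorithm retains $O(n)$ Hessian entries, and they conjectured super-exponential convergence from experiments that include random assignment problems. Tang and Qiu [23] then proved global and locally quadratic convergence for a safe and sparse Newton method, SSNS.

That guarantee has a price. The SSNS threshold tends to zero with the gradient, whereas the optimal plan has positive entries. Hence, from some iteration on, no entry is removed. This leaves open whether a method that *stays* sparse can converge like Newton's method, perhaps by selecting better entries, adding low-rank terms, or learning from past iterations. We answer this question by treating the retained information as an arbitrary string of $S$ bits.

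**Contribution** The results are as follows.

1. We prove that no algorithm with substantially subquadratic memory can reduce the marginal error faster than roughly $\sqrt{n/S}$ per pass, however close to the optimum it starts. For the optimal value, which is a single number, the limit is roughly $n/S$ per pass (Theorem 3).
2. We give a sparse Newton method that attains these rates. Its global stage takes $O(1)$ passes when $S=n^{1+\theta}$, $\max M_{ij}/\eta=O(\log n)$, and the marginals are at least $n^{-O(1)}$. This determines the pass complexity with its leading constant (Theorem 2 and Corollary 4).
3. We prove a linear limit on convergence for most random perturbations of *every* instance, and in particular for the random assignment problem (Theorem 5).

## 2 Background and Related Work

**Notation** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants. For $h\in\mathbb R^{2n}$, we write $h_{\rm row},h_{\rm col}$ for its two halves and $h_{[ij]}=h_i+h_{n+j}$. For a nonnegative $n\times n$ matrix $W$, let

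$$L_W=\begin{bmatrix}\mathbf{diag}(W\mathbf 1)&W\\W^T&\mathbf{diag}(W^T\mathbf 1)\end{bmatrix},\qquad \|h\|_W^2=h^TL_Wh=\sum_{i,j}W_{ij}h_{[ij]}^2.$$

**The main objective** We replace $M$ by $M/\eta$ and set $\eta=1$. This leaves the optimal plan unchanged and measures objective values in units of $\eta$. For $x=(\alpha,\beta)\in\mathbb R^{2n}$, define

$$T(x)_{ij}=e^{\alpha_i+\beta_j-M_{ij}},\qquad f(x)=\mathbf 1^TT(x)\mathbf 1-a^T\alpha-b^T\beta.$$

The gradient is $g(x)=(T(x)\mathbf 1-a,\ T(x)^T\mathbf 1-b)$, and its norm is the *marginal error*. The Hessian is $L_{T(x)}$. The function $f$ is constant along $(\mathbf 1,-\mathbf 1)$, and $x^*$ denotes its minimizer with $\beta_n^*=0$. Put $T^*=T(x^*)$ and $f^*=f(x^*)$, so that the optimal primal value is $-f^*$. Throughout, $\Lambda$ is a known number with

$$\Lambda\ \ge\ \max_{i,j}M_{ij}+\log\frac1{\min_{i,j}\{a_i,b_j\}}\ \ge\ \log n.$$

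**The computational model** A *$(p,S)$-algorithm* reads the rows of $M$ in order, $p$ times. After each row, it replaces its $S$-bit state by an arbitrary measurable function of the state, the row, and the time. Its output is a function of the final state. The marginals, the parameters, and a random string are available for free. Time and scratch space within an update are not charged.

One pass suffices for a Sinkhorn iteration, a function or gradient evaluation, a Hessian–vector product, or the selection of the largest Hessian entries. The model therefore contains finite-precision versions of Sinkhorn, accelerated gradient methods, L-BFGS, Newton–CG, and SNS. Streaming access is also the basis of recent GPU solvers [27].

**Sparse second-order methods** Developments after [22, 23] include low-rank corrections [26, 20] and Bregman proximal schemes [18]. For matrix scaling, box-constrained Newton methods [6, 2] take $\tilde O(\Lambda\log(1/\varepsilon))$ iterations, and [2] uses spectrally sparsified Hessians. It is well known that a Hessian with relative error $\delta$ gives local contraction $O(\delta)$ [19]. The new part of our upper bound is its short global stage. It is a robust version of the steepest descent bounds for L-convex functions [14].

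**Lower bounds** Memory lower bounds in optimization are known for first-order oracles of nonsmooth functions [12, 13] and for regression from fresh samples [21, 16]. Other results restrict access to matrix–vector products [8], or count total communication [9]. Arjevani and Shamir [4] prove multi-round bounds for distributed quadratics under a span assumption, and a one-round bound without it. We know of no earlier result that determines the convergence rate per pass for entropic OT.

Our proofs borrow the round-by-round reasoning of pointer chasing [15, 11], the tridiagonal hard instances used in [4], and Gremban's representation of signed matrices by nonnegative ones [10]. The variance estimate in Lemma 8 is in the spirit of Vidick's work on gap-Hamming [25].

## 3 The Proposed Algorithm

### 3.1 Sparsifying the transport plan

SSNS drops off-diagonal entries and keeps the diagonal of the true Hessian. We also keep that diagonal, but do so by reweighting the surviving entries. The sparse matrix then defines an OT problem with the same gradient at the current point.

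Call $\widetilde W\ge0$ a *$\delta$-sparsifier* of $W$ if the two matrices have the same row and column sums, and

$$|y_{\rm row}^T(\widetilde W-W)z_{\rm col}|\le\delta\|y\|_W\|z\|_W\qquad\text{for all }y,z\in\mathbb R^{2n}.\tag{1}$$

Taking $y=z$ gives

$$(1-2\delta)L_W\preceq L_{\widetilde W}\preceq(1+2\delta)L_W.\tag{2}$$

For $\delta<1/2$, sparsification thus creates no new singular direction. Condition (1) is a form of the singular value approximation of Ahmadinejad et al. [1]. We need the following streaming version, which we prove by the short-cycle method of [5].

**Proposition 1** (One-pass sparsification)**.** *Let $0<\delta\le1/4$. A $\delta$-sparsifier of a nonnegative $n\times n$ matrix can be computed deterministically in one pass, storing $O(n\delta^{-2}\log^{11}n)$ entries. If all input entries are integer multiples of $\zeta$, so are all stored entries.*

### 3.2 The two-stage algorithm

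Algorithm 1 first minimizes the sparse nonlinear model over large boxes. It then takes full sparse Newton steps. Each iteration uses one pass, and rounding is specified in Section A.3.

> **Algorithm 1** Marginal-preserving sparse Newton method.
>
> **Input:** $\Lambda$, $\delta$, $\varepsilon$
>
> 1. Set $r=\frac1{16}\log(1/\delta)$, $J=\lceil6\Lambda/r\rceil$, $\mathcal D=[-3\Lambda,3\Lambda]^{2n}$, and $x=0$.
> 2. Repeat $J^2$ times: compute a $\delta$-sparsifier $\widetilde T$ of $T(x)$, and add to $x$ a minimizer of
> $$\widetilde F(h)=\sum_{i,j}\widetilde T_{ij}(e^{h_{[ij]}}-1)-a^Th_{\rm row}-b^Th_{\rm col}$$
> over $\Omega=\{h:\|h\|_\infty\le r,\ x+h\in\mathcal D\}$.
> 3. Repeat $\lceil\log(1/\varepsilon)/\log(1/(10\delta))\rceil$ times: compute a $\delta$-sparsifier $\widetilde T$ of $T(x)$, and set $x\leftarrow x-L_{\widetilde T}^{+}\,g(x)$.
> 4. Evaluate $f(x)$ in one more pass, and return $x$ and $f(x)$.

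## 4 Theoretical Guarantees and Limits on Convergence

We begin with what is achievable.

**Theorem 2** (Global pass bound)**.** *Let $1/n\le\delta\le c\Lambda^{-2}$ and $0<\varepsilon<1$. Algorithm 1 returns a point with marginal error at most $\varepsilon$ and a number within $\varepsilon^2$ of $f^*$. It uses $O\big(n\delta^{-2}(\Lambda+\log(1/\varepsilon))\log^{11}n\big)$ bits and at most*

$$\frac{\log(1/\varepsilon)}{\log(1/(10\delta))}+C\left(\frac{\Lambda}{\log(1/\delta)}\right)^2$$

*passes.*

Apart from logarithms and word length, the contraction factor is $\sqrt{n/S}$. The main result shows that no other use of the memory improves the exponent.

**Theorem 3** (Limit on the convergence rate)**.** *Let $n$ be even, $p\ge1$, $R\ge1$, $0<\sigma\le n^{-14}$, and $n\le S\le cn^2/(p^5\log n)$. Put*

$$q=\frac{c\,\min\{1,e^R/n\}^2}{p^2}\sqrt{\frac n{S\log n}}.$$

*There are marginals with entries in $[(1-\sigma)/n,(1+\sigma)/n]$, a point $x_0$, and a family of cost matrices with the following properties.*

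* *The costs lie in $[0,R]$ and have $O(\log(1/\sigma))$ bits each.*
* *Every member of the family satisfies $\|g(x_0)\|\le\sigma$.*
* *No $(p,S)$-algorithm returns, with probability at least $2/3$ on every member, a point $\hat x$ with $\|g(\hat x)\|\le n^{-C}\sigma q^p$.*
* *The same is true of returning a number $\hat f$ with $|\hat f-f^*|\le n^{-C}\sigma^2q^{2p}$.*

Since $\sigma$ is arbitrary, there is no neighborhood of the optimum in which a bounded number of passes squares the error. This holds even for $R=1$. The memory restriction cannot be removed: for $\sigma=n^{-14}$, the whole instance fits in $O(n^2\log n)$ bits.

**Corollary 4** (Sharp pass complexity)**.** *Fix $0<\theta<1$ and $A\ge3$. Consider all instances with $\Lambda=A\log n$, and algorithms with $S=n^{1+\theta}$ bits. Let $\varepsilon=n^{-L}$, where $1\le L\le n^{o(1)}$. As $n\to\infty$ through even integers, the optimal number of passes is*

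$$\Big(\frac2\theta+o(1)\Big)L+O(1)\quad\text{for }\|g(\hat x)\|\le\varepsilon,\qquad\Big(\frac1\theta+o(1)\Big)L+O(1)\quad\text{for }|\hat f-f^*|\le\varepsilon.$$

*The $O(1)$ terms depend only on $\theta$ and $A$.*

*Proof.* For the upper bounds, use Theorem 2 with $\delta=n^{-\theta/2+o(1)}$ and accuracy $\varepsilon$ or $\sqrt\varepsilon$. For the lower bounds we may assume $p=n^{o(1)}$. Apply Theorem 3 with $R=\log n$ and $\sigma=n^{-14}$, so that $q=n^{-\theta/2-o(1)}$. □

The instances in Theorem 3 are specially constructed, so one might still hope for quadratic convergence on typical ones. The next theorem rules this out. In it, $\Lambda$ is valid for every possible value of $M$.

**Theorem 5** (Typical instances)**.** *Let $n$ be even, and let $a,b$ and $M^\circ\ge0$ be arbitrary. Let $M=M^\circ+\rho\,\Xi$, where $\rho\ge e^{-\Lambda}$ and the entries of $\Xi$ are independent and uniform on $[0,1]$. If $p\ge1$ and $n\le S\le cn^2/p^5$, then every $(p,S)$-algorithm, even one that knows $M^\circ$, satisfies*

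$$\Pr\big(\|g(\hat x)\|\le e^{-Cp\Lambda}\big)\le1/10.$$

Random assignment is the case of uniform marginals, $M^\circ=0$, and $\rho=1/\eta$. For $\eta\le1$, an algorithm then obtains only $O(p(1/\eta+\log n))$ correct digits from $p$ passes. Other choices of $M^\circ$ cover slightly noisy geometric costs and instances whose plans are nearly sparse.

All three theorems also hold for two machines that each store half of the rows, have unlimited memory, and exchange $p$ messages of $S$ bits, with the output determined by the messages. The proofs cover this setting, in which the order of access within each half is unrestricted.

## 5 Conclusion

In the range studied here, one pass over the cost matrix is worth about $\frac12\log_2(S/n)$ bits of marginal accuracy, and a sparse Newton method extracts all of them. The eventual loss of sparsity in SSNS is therefore shared by every method in this model that converges quadratically, on typical inputs as well as in the worst case.

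**Limitations** The lower bounds concern passes and memory, and do not bound the running time of random-access algorithms. They do not cover exact costs generated by point sets small enough to be stored. The results are asymptotic in $n$. For very small $\eta$, Theorem 5 permits many digits per pass, so it is compatible with the speed observed in [22, 23]. Algorithm 1 has not been tested numerically, and its logarithmic factors are not optimized.

## A Proof of Theorems

With $c$ small, the hypotheses of each theorem force $n$ to exceed any prescribed constant.

### A.1 Basic estimates

**Lemma 6.** *(i) We have $\min T^*_{ij}\ge e^{-2\Lambda}$ and $\|x^*\|_\infty\le3\Lambda$.*

*(ii) If $\min T(x)_{ij}\ge t$ and $h_{2n}=0$, then*

$$\|h\|_{T(x)}^2\ge\frac t5\|h\|^2,\qquad\|g(x+h)-g(x)\|\ge\frac t{30}\min\{1,\|h\|\}.$$

*Proof.* (i) Let $R=\max M_{ij}$. Summing $T^*_{ij}T^*_{kl}\ge e^{-2R}T^*_{il}T^*_{kj}$ over $k,l$ gives $T^*_{ij}\ge e^{-2R}a_ib_j\ge e^{-2\Lambda}$. Hence $\alpha_i^*+\beta_j^*\in[-2\Lambda,\Lambda]$, and $\beta_n^*=0$ gives the bound on $x^*$.

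(ii) We have $h_i=h_{[in]}$ and $h_{n+j}=h_{[ij]}-h_{[in]}$. Squaring, and averaging the second identity over $i$, gives $\|h\|^2\le5\sum h_{[ij]}^2$. For $0\le s\le s_0=\min\{1,1/(2\|h\|)\}$, the entries of $T(x+sh)$ are at least $t/e$. Thus $\langle g(x+h)-g(x),h\rangle\ge s_0t\|h\|^2/(5e)$. □

### A.2 Proof of Proposition 1

We use two closure properties. By Cauchy–Schwarz, a sum of $\delta$-sparsifiers is a $\delta$-sparsifier of the sum. By (2), successive sparsifications with errors $\delta_j$ have total error at most $2\sum\delta_j$, provided $\sum\delta_j\le1/4$.

View $W$ as a bipartite graph with $m\ge16n$ edges, and put $L=L_W$. The leverage scores $W_{ij}\|L^{+/2}(e_i+e_{n+j})\|^2$ sum to at most $2n$, so at least half are at most $4n/m$. A graph on $2n$ vertices with at least $4n$ edges contains a subgraph of minimum degree three, and hence a cycle of length at most $\ell=O(\log n)$. The edges of small leverage therefore contain at least $m/(4\ell)$ edge-disjoint cycles of length at most $\ell$.

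For each such cycle $\gamma$, let $w_\gamma$ be its smallest weight. Let $X_\gamma$ have entries $\pm w_\gamma$ alternating around the cycle. With independent random signs $s_\gamma$, the matrix $W'=W+\sum s_\gamma X_\gamma$ is nonnegative, has the same marginals, and remains on the grid $\zeta\mathbb Z$. With probability at least $1/2$, at least half of the cycles lose an edge.

Let $L_\gamma$ and $\|\cdot\|_\gamma$ refer to the restriction of $W$ to $\gamma$. Two row coordinates of $y$ on the cycle differ by at most $\sum_{ij\in\gamma}|y_{[ij]}|\le\sqrt{\ell/w_\gamma}\,\|y\|_\gamma$, and likewise for column coordinates. Since $X_\gamma$ has zero marginals,

$$|y_{\rm row}^TX_\gamma z_{\rm col}|\le\ell^2\|y\|_\gamma\|z\|_\gamma.$$

In particular, this form vanishes if either argument lies in $\ker L$. Set

$$\widehat X_\gamma=L^{+/2}\begin{bmatrix}0&X_\gamma\\0&0\end{bmatrix}L^{+/2},\qquad\widehat L_\gamma=L^{+/2}L_\gamma L^{+/2}.$$

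Then $\|\widehat L_\gamma\|\le4\ell n/m$ and $\sum\widehat L_\gamma\preceq I$. Both $\widehat X_\gamma\widehat X_\gamma^T$ and $\widehat X_\gamma^T\widehat X_\gamma$ are at most $v\widehat L_\gamma$, where $v=4\ell^5n/m$. The matrix Rademacher bound [24, Theorem 4.1.1] gives

$$\Pr\Big(\Big\|\sum s_\gamma\widehat X_\gamma\Big\|\ge t\Big)\le4n\,e^{-t^2/(2v)}.$$

Some choice of signs therefore leaves at most $(1-1/(8\ell))m$ edges and has error $O(\ell^3\sqrt{n/m})$. Repeating until at most $m_0\ge16n$ edges remain gives total error $O(\ell^4\sqrt{n/m_0})$, by summing a geometric series.

Finally, apply the standard merge-and-reduce scheme. Place the rows at the leaves of a binary tree. At each internal node, add the two children and reduce to at most $m_0$ entries. Only one completed node per level is stored, and the total error is $O(\ell^5\sqrt{n/m_0})$. Take $m_0=Cn\ell^{10}/\delta^2$. □

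### A.3 Proof of Theorem 2

We first work in exact arithmetic. Write $\Delta(x)=f(x)-f^*$.

**One box step.** Let $T=T(x)$ and $F(h)=f(x+h)-f(x)$. For $h\in\Omega$, apply (1) to

$$y=(e^{h_{\rm row}},-e^{-h_{\rm col}}),\qquad z=(-e^{-h_{\rm row}},e^{h_{\rm col}}).$$

Both $|y_{[ij]}|$ and $|z_{[ij]}|$ are at most $e^r|h_{[ij]}|$, so

$$|\widetilde F(h)-F(h)|\le\delta e^{2r}\|h\|_T^2.$$

Let $h^\circ$ and $\tilde h$ minimize $F$ and $\widetilde F$ on $\Omega$. On $\Omega$, the two Hessians are at least $e^{-2r}L_T$ and $\frac12e^{-2r}L_T$. Comparing each minimizer with $0\in\Omega$ gives

$$\|h^\circ\|_T^2\le-2e^{2r}F(h^\circ),\qquad\|\tilde h\|_T^2\le-4e^{2r}\widetilde F(\tilde h).$$

With $\kappa=\delta e^{4r}=\delta^{3/4}$, it follows that

$$F(\tilde h)\le(1-4\kappa)\widetilde F(\tilde h)\le(1-4\kappa)\widetilde F(h^\circ)\le(1-6\kappa)F(h^\circ).\tag{3}$$

Thus $x^+=x+\tilde h$ satisfies $f(x^+)\le f(x)$ and $f(x^+)\le\min_{x+\Omega}f+6\kappa\Delta(x)$.

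**A sequence of box steps.** Suppose $y\in\mathcal D$ and $\|y-x\|_\infty\le\varrho+r$, where $\varrho\ge0$. Let $\operatorname{clip}$ truncate each coordinate to $[-\varrho,\varrho]$, and define

$$y^+=x^++\operatorname{clip}(y-x^+),\qquad z=y+x^+-y^+.$$

Both points lie coordinatewise between $y$ and $x^+$, so they belong to $\mathcal D$. In an unclipped coordinate, $z_i=x_i^+$. If $y_i-x_i^+>\varrho$, then $z_i=y_i-\varrho\in[x_i^+,x_i+r]$, and the remaining case is symmetric. Hence $z\in x+\Omega$.

Truncation is odd, nondecreasing, and 1-Lipschitz, so $y^+_{[ij]}$ lies between $x^+_{[ij]}$ and $y_{[ij]}$. Since $y^++z=y+x^+$, convexity of the exponential gives $f(y^+)+f(z)\le f(y)+f(x^+)$. Consequently,

$$\|y^+-x^+\|_\infty\le\varrho,\qquad f(y^+)\le f(y)+6\kappa\Delta(x).$$

Start with $y=x^*$, which is within $Jr$ of $x$, and apply this $J$ times. The comparison point then equals the iterate. So $J$ steps multiply $\Delta$ by at most $6J\kappa\le\delta^{1/4}$. Since $\Delta(0)\le n^2+6\Lambda\le e^{3\Lambda}$ and $\delta^{J/4}\le e^{-24\Lambda}$, the first stage ends with $\Delta(x)\le e^{-21\Lambda}$.

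**The Newton stage.** Put $h=x-x^*$ and $\psi(t)=e^t-1-t$. Then $\Delta(x)=\sum T^*_{ij}\psi(h_{[ij]})$ and $\psi(t)\ge\min\{t^2,1\}/3$. By Lemma 6(i), the second stage starts with

$$\|h\|_{T^*}\le\delta e^{-\Lambda}.\tag{4}$$

Whenever (4) holds, $|h_{[ij]}|\le\delta$ for all $i,j$. Write $g(x)=\bar Hh$, where $\bar H=\int_0^1L_{T(x^*+sh)}\,ds$. Both $\bar H$ and $L_{\widetilde T}$ lie between $(1-4\delta)L_{T^*}$ and $(1+4\delta)L_{T^*}$. Modulo their common kernel, the next error is $h^+=L_{\widetilde T}^+(L_{\widetilde T}-\bar H)h$. Hence

$$\|h^+\|_{T^*}\le\frac{8\delta}{1-4\delta}\|h\|_{T^*}\le10\delta\|h\|_{T^*}.\tag{5}$$

So (4) persists. Under (4), we also have $\|g(x)\|\le2\|h\|_{T^*}$ and $\Delta(x)\le\|h\|_{T^*}^2$. The accuracy and pass count follow.

**Rounding.** Let $\zeta$ be a power of two of order $(\varepsilon e^{-\Lambda})^C$. Round the entries of $T(x)$ upward to multiples of $\zeta$, compute the gradient from these entries, and round each step toward zero on the same grid.

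By Lemma 6(ii), the Newton steps have total length $O(\delta)$, so $\|x\|_\infty\le4\Lambda$ throughout. In this region, rounding $T(x)$ amounts to changing each cost by at most $\zeta e^{O(\Lambda)}$. The resulting changes in $f$ and $g$ are of the same order, and the spectral bounds preceding (5) still hold. Therefore (3) and (5) hold with additive errors $\zeta e^{O(\Lambda)}$. Both stages contract, so the accumulated error is also $\zeta e^{O(\Lambda)}$, which is negligible for large $C$. Each stored number has $O(\Lambda+\log(1/\varepsilon))$ bits, and Proposition 1 gives the memory bound.

For two machines, each message contains $x$ and a sparsifier of the sender's half of $T(x)$. The receiver adds its own half and performs one iteration. □

### A.4 Products of random rotations

Both lower bounds hide a product of rotations in the optimal potentials. We first show that such a product must be followed one factor at a time.

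Let $d\ge4$ divide $N$. Let $\mathcal G$ be the group of block-diagonal $N\times N$ matrices with blocks in $SO(d)$. In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$ [3, Appendix F], and so does $\mathcal G$. The Bakry–Émery criterion and the Otto–Villani theorem [17] give, for every probability measure $\mu$ on $\mathcal G$,

$$\mathcal W_2^2(\mu,\mathrm{Haar})\le\frac8{d-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}).\tag{6}$$

Here $\mathcal W_2$ is the quadratic Wasserstein distance for the Frobenius norm. For vectors we use the Euclidean norm.

Fix $w_0=\mathbf 1/\sqrt N$. Let $U_1,\dots,U_k$ be independent Haar elements of $\mathcal G$, and put $w_t=U_tw_{t-1}$. The common law $\nu$ of $w_1,\dots,w_k$ has mean zero and covariance $I/N$.

Distribute the matrices among players who speak in a fixed order. Each message has a fixed length, and is a function of the speaker's matrices and all earlier messages. Call the protocol *short* for this chain if consecutive matrices have different owners, and the owners of $U_1,\dots,U_k$ do not form a subsequence of the speaking order.

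**Lemma 7.** *Suppose the protocol is short and each player writes at most $S_0$ bits in total. Let $\Pi$ be its transcript. On an extended probability space, there is $w_k'\sim\nu$, independent of $(\Pi,U_1,\dots,U_{k-1})$, with*

$$\mathbb E\|w_k-w_k'\|^2\le\frac{12k^2S_0}{dN}.$$

*Proof.* Append empty messages until the owners do form a subsequence. Put $s_0=0$, and let $s_t$ be the first turn after $s_{t-1}$ that belongs to the owner of $U_t$. Let $\Pi_t$ consist of the messages before turn $s_t$, with $\Pi_0$ empty. Turn $s_k$ is an appended one, so $\Pi_k$ contains $\Pi$.

Each transcript prefix corresponds to a product of sets of inputs, one set per player. Hence the players' inputs are conditionally independent, and a player's conditional law changes only when that player speaks.

Let $\mu_t$ be the law of $U_t$ given $\Pi_t$, the matrices $U_1,\dots,U_{t-1}$, and all inputs of the other players. The owner of $U_t$ writes nothing between $\Pi_{t-1}$ and $\Pi_t$. So $\mu_t$ depends only on $\Pi_{t-1}$ and on that owner's matrices of index less than $t$. In particular, $\mu_1$ is Haar measure. Moreover,

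$$\mathbb E\,\mathrm{KL}(\mu_t\|\mathrm{Haar})\le I\big(U_t;\Pi\mid(U_s)_{s\ne t}\big)\le S_0\log2,\tag{7}$$

because the owner's messages determine $\Pi$ once the other matrices are fixed.

Using an independent random seed $\xi_t$, draw $U_t'$ given $U_t$ from an optimal coupling of $\mu_t$ and Haar measure. Set $w_0'=w_0$ and $w_t'=U_t'w_{t-1}'$. Let $\mathcal F_t$ be generated by the variables conditioned on in $\mu_t$ and by all seeds except $\xi_t$.

Given $\mathcal F_t$, the vector $w_{t-1}'$ is fixed and $U_t'$ is Haar. Thus $w_t'\sim\nu$ independently of $\mathcal F_t$. On the other hand, $(U_{t+1},U_{t+1}')$ is $\mathcal F_t$-measurable, since it depends only on $\Pi_t$, $\xi_{t+1}$, and another player's inputs. By (6) and (7),

$$\mathbb E\|(U_{t+1}-U_{t+1}')w_t'\|^2=\frac1N\mathbb E\|U_{t+1}-U_{t+1}'\|_F^2\le\frac{12S_0}{dN}.$$

Finally, $w_1'=w_1$ and

$$w_{t+1}-w_{t+1}'=U_{t+1}(w_t-w_t')+(U_{t+1}-U_{t+1}')w_t'.$$

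Since $U_{t+1}$ is an isometry, the triangle inequality in $L^2$ completes the proof. □

For the optimal value we need a scalar version. Let $\bar U_t,\bar w_t$ be a second, independent chain.

**Lemma 8.** *Suppose the protocol is short for both chains, $U_k$ and $\bar U_k$ have different owners, and $12k^2S_0/(dN)\le1/64$. Then every estimate of $\langle w_k,\bar w_k\rangle$ based on $\Pi$ has mean squared error at least $1/(64N)$.*

*Proof.* Condition on $\Pi$ and on all matrices except $U_k,\bar U_k$. The vectors $w_k,\bar w_k$ are then independent. Apply Lemma 7 to each chain with the other held fixed. By Markov's inequality, with probability at least $1/2$ both conditional laws are at $\mathcal W_2$-distance less than $1/4$ from $\nu$.

On this event, let $\Sigma,\bar\Sigma$ be the conditional covariances. Suppose $j$ eigenvalues of $\Sigma$ are below $1/(4N)$. After projection onto their eigenvectors, the centered vector $w_k$ has $L^2$ norm at most $\frac12\sqrt{j/N}$, whereas a sample from $\nu$ has $L^2$ norm $\sqrt{j/N}$. Centering does not increase the distance to $\nu$, so $j<N/4$. The same holds for $\bar\Sigma$.

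The eigenspaces on which $\Sigma$ and $\bar\Sigma$ are at least $1/(4N)$ thus intersect in dimension at least $N/2$. Hence the conditional variance satisfies

$$\operatorname{Var}\langle w_k,\bar w_k\rangle\ge\operatorname{tr}(\Sigma\bar\Sigma)\ge\frac{N/2}{16N^2}=\frac1{32N}.\qquad\square$$

The next lemma places the product in a symmetric linear system. Given orthogonal matrices $V_1,\dots,V_k$, let $Z$ have blocks indexed by $0,\dots,k$, with $Z_{t,t-1}=V_t$ and all other blocks zero. Given a vector $\omega_0\ne0$, put $\omega=(\omega_0,0,\dots,0)$ and $\omega_t=V_t\cdots V_1\omega_0$.

**Lemma 9.** *Let $0<\lambda\le1/12$, $0<\gamma\le1$, and $B_0=I+\gamma Z$. Put $\vartheta=\lambda^2\gamma/(1-\lambda^2)$ and $Q=\mathbf{diag}(\vartheta^{-t}I)_{t=0}^k$. If $(k+1)^2\vartheta\gamma\le1/20$, then*

$$A_0=(1-\lambda^2)^{-1}Q(I-\lambda^2B_0^TB_0)Q^{-1}$$

*satisfies $\|A_0^{-1}\|\le2(k+1)$. Block $t$ of $A_0^{-1}\omega$ equals $c_t\omega_t$, where $c_t\in[1/2,2]$ does not depend on $V_1,\dots,V_k$.*

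*Proof.* Direct calculation gives $A_0=I-Z-\vartheta^2Z^T-\vartheta\gamma Z^TZ$. As $Z^{k+1}=0$, we have $\|(I-Z)^{-1}\|\le k+1$. The last two terms have total norm at most $2\vartheta\gamma$. This gives the inverse bound and $\|A_0^{-1}-(I-Z)^{-1}\|\le1/5$.

Consider the $k+1$ vectors that have $\omega_t$ in block $t$ and zero elsewhere. Both $Z$ and $Z^T$ act on them as fixed shifts, so the solution has the stated form. For $(I-Z)^{-1}\omega$ all coefficients equal one, and therefore $|c_t-1|\le1/5$. □

### A.5 Proof of Theorem 3

**The instances.** For a sufficiently large absolute constant $C_0$, set

$$k=p+1,\qquad d=\Big\lceil\frac{C_0p^4S\log n}n\Big\rceil,\qquad N=d\Big\lfloor\frac n{4d(k+1)}\Big\rfloor,$$

$$\gamma=d^{-1/2},\qquad\lambda=\tfrac1{12}\min\{1,e^R/n\},\qquad\tau=n^{-11}.$$

The hypotheses give $d\ge(k+1)^2$ and $N\ge n/(8(k+1))$. Lemma 9 applies with $V_t=\mathbf{diag}(U_t,\bar U_t)$ and $\omega_t=(w_t,\bar w_t)$, and we have $\vartheta\ge\max\{q,n^{-3}\}$.

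Pad $Z$ and $\omega$ with zeros to dimension $n/2$. Let $\Gamma$ be zero except for an $N\times N$ identity, placed in the first $N$ rows and last $N$ columns of block $(k,k)$. For $\varphi\in\{-1,1\}$, put

$$B=I+\gamma Z+\varphi\tau\Gamma.$$

We next dominate $B$ entrywise. For $U\in SO(d)$, the matrix $\gamma|U|$ has row and column sums at most one. Adding the normalized outer product of its row and column deficits makes it doubly stochastic. Do this to every $d\times d$ rotation in $Z$, and put identities in block $(0,k)$ and on the padding. The result is a doubly stochastic matrix $\widehat Z\ge\gamma|Z|$. Let $\widehat\Gamma\ge\Gamma$ be a fixed permutation matrix, and set $P=I+\widehat Z+\widehat\Gamma\ge|B|$.

Index rows and columns by pairs $(i,s)$, with $1\le i\le n/2$ and $s=\pm1$. Define

$$K_{(i,s),(j,s')}=\frac{1-3\lambda}n+\frac\lambda2\big(P_{ij}+ss'B_{ij}\big).$$

This matrix is doubly stochastic. Its entries lie between $(1-3\lambda)/n$ and $K_{\max}=(1-3\lambda)/n+3\lambda$.

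Let $M$ be $\log(K_{\max}/K)$, taken entrywise and rounded down to $\lceil\log_2(1/\sigma)\rceil$ binary places. Then $0\le M_{ij}\le\log(1+4\lambda n)\le R$. The rounded kernel $\widehat K=K_{\max}e^{-M}$ lies between $K$ and $(1+2\sigma)K$. Take

$$a=\mathbf 1/n,\qquad b_\pm=(\mathbf 1\pm\sigma\omega)/n,\qquad x_0=(\log(K_{\max}/n)\mathbf 1,\ 0).$$

Then $T(x_0)=\widehat K/n$ and $\|g(x_0)\|\le\sigma$. For the analysis, extend $\widehat K$ to $\varphi\in[-1,1]$ by linear interpolation. All estimates below are uniform in $\varphi$.

Equal entries round equally, so $\widehat K_{++}=\widehat K_{--}$ and $\widehat K_{+-}=\widehat K_{-+}$. The matrix $\widehat B=(\widehat K_{++}-\widehat K_{+-})/\lambda$ vanishes wherever $B$ does. We may therefore discard the padding coordinates. On the others, $\widehat B$ is block lower bidiagonal, and $\|\widehat B-B_0\|\le\tau+O(n^2\sigma)\le2\tau$.

**An exact linear equation.** Write $T^*=\mathbf{diag}(u)\widehat K\,\mathbf{diag}(v)/n$, where $(u,v)=e^{x^*-x_0}$. By Lemma 6(ii), all entries of $u$ and $v$ are $1+O(n^2\sigma)$.

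Put $y=u_+-u_-$ and $z=v_+-v_-$. The marginal equations are $\widehat Kv=1/u$ and $\widehat K^Tu=nb/v$, with entrywise division. Subtracting the two sign components of each gives

$$y=-\lambda D_1\widehat Bz,\qquad(D_2-\lambda^2\widehat B^TD_1\widehat B)z=2\sigma D_3\omega,\tag{8}$$

where

$$D_1=\mathbf{diag}(u_+u_-),\qquad D_2=\mathbf{diag}\Big(\frac1{v_+v_-}\Big),\qquad D_3=\tfrac12\mathbf{diag}\Big(\frac1{v_+}+\frac1{v_-}\Big).$$

Each $D_i$ is $I+O(\tau)$. The nonlinearity thus enters only through diagonal factors, which create no shortcuts along the chain.

The matrix in (8) differs from $I-\lambda^2B_0^TB_0$ by a block tridiagonal matrix of norm $O(\tau)$. After conjugation by $Q$, this difference has norm $O(\tau/\vartheta)$. With $\sigma'=2\sigma/(1-\lambda^2)$, Lemma 9 gives

$$z_t=\sigma'\vartheta^t\big(c_t\omega_t+O(n^5\tau)\big),\qquad0\le t\le k.$$

Substitute this in the first equation of (8), and put $c'=c_k+c_{k-1}\gamma/\vartheta\ge1/2$. We obtain

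$$z_k=c_k\sigma'\vartheta^k\big(\omega_k+O(n^{-3})\big),\qquad y_k=-\lambda c'\sigma'\vartheta^k\big(\omega_k+O(n^{-3})\big).\tag{9}$$

**Recovering the inner product.** Suppose $\|g(\hat x)\|\le\sigma\vartheta^kn^{-4}$, and normalize $\hat\beta_n=0$. Since $\min T^*_{ij}\ge1/(4n^2)$, Lemma 6(ii) gives $\|\hat x-x^*\|=O(\sigma\vartheta^kn^{-2})$. By (9), $\hat x$ determines $\langle w_k,\bar w_k\rangle$ to within $O(n^{-2})$.

For the value, note that all positions in the support of $\Gamma$ are rounded identically. Hence $d\widehat K/d\varphi$ has entries $\lambda\tau'ss'\Gamma_{ij}/2$, for a known number $\tau'=\tau+O(n\sigma)$. The envelope theorem gives

$$\frac{df^*}{d\varphi}=\frac1nu^T\frac{d\widehat K}{d\varphi}v=\frac{\lambda\tau'}{2n}\,y^T\Gamma z.$$

Integrating and using (9),

$$f^*|_{\varphi=1}-f^*|_{\varphi=-1}=-\chi\big(\langle w_k,\bar w_k\rangle+O(n^{-3})\big),$$

where $\chi=\lambda^2\tau'c_kc'\sigma'^2\vartheta^{2k}/n\ge\sigma^2\vartheta^{2k}n^{-15}$ is known. Estimates of the two values with error at most $\sigma^2\vartheta^{2k}n^{-17}$ therefore also determine the inner product to within $O(n^{-2})$. Since $\vartheta^k\ge n^{-3}q^p$, either accuracy in the theorem suffices.

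**The contradiction.** Each row of $M$ depends on at most one of the matrices $U_t,\bar U_t$. Order the rows by their matrix as $U_k,\bar U_k,\dots,U_1,\bar U_1$, with the remaining rows last. Give each matrix to a separate player. Each player runs the algorithm on its rows and announces the state, and the last player also handles the remaining rows. The protocol is short for both chains, since it has only $k-1$ passes.

Run $O(\log n)$ independent copies on the two instances $\varphi=\pm1$, take medians, and truncate the estimate to $[-1,1]$. This estimates $\langle w_k,\bar w_k\rangle$ with mean squared error $O(n^{-2})$, using $S_0=O(pS\log n)$ bits per player. Fix the random string so that this bound holds on average over the matrices. For large $C_0$, we have $12k^2S_0/(dN)\le1/64$, contradicting Lemma 8.

For two machines, place the rows of $U_t$ with odd $t$ and of $\bar U_t$ with even $t$ in the first half. Place the rows of the other matrices in the second half. Any protocol with $p<k$ messages is then short for both chains. □

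### A.6 Proof of Theorem 5

We plant a chain by a perturbation so small that it barely changes the distribution of $M$.

Let $\mathcal Q=M^\circ+[0,\rho]^{n\times n}$. The symbol $\Theta$ denotes a factor $e^{C\Lambda}$, where the absolute constant may change between occurrences. We choose three scales in order: $\xi=e^{-C_1\Lambda}$, then $\ell\asymp e^{-C_2\Lambda}$, then $\tau=e^{-C_3\Lambda}$. Each is chosen small enough to overcome factors $\Theta$ that depend only on earlier choices.

For $M\in\mathcal Q$, write $T=T^*$, $H=L_T$, and $G=H^+$. By Lemma 6, the nonzero eigenvalues of $H$ lie in $[\Theta^{-1},2]$, and its kernel is spanned by $(\mathbf 1,-\mathbf 1)$. The implicit function theorem shows that $x^*$, $T$, and $G$ are $\Theta$-Lipschitz functions of $M$.

Let $\mathcal Y_1,\mathcal Y_2,\mathcal X\subset\mathbb R^{2n}$ be the zero-sum vectors supported on the first half of the row coordinates, the second half, and the column coordinates, respectively. All three spaces lie in the range of $H$.

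**Step 1: most instances are nondegenerate.** Call $M$ *regular* if both of the following hold:

* (R1) $\|\operatorname{Proj}_{\mathcal X}Gy\|\ge\xi\|y\|$ for all $y\in\mathcal Y_1\oplus\mathcal Y_2$.
* (R2) The restriction of $\operatorname{Proj}_{\mathcal Y_2}G$ to $\mathcal Y_1$ has at least $n/10$ singular values of size at least $\xi$.

We show that $M$ is regular with probability at least $0.99$.

The entries of $K=e^{-M}$ are independent, with densities at most $\Theta$. A unit normal to any hyperplane has a coordinate of size at least $n^{-1/2}$. So each row of $K$ is within distance $t$ of the span of the others with probability at most $\Theta t$. The least singular value is at least $n^{-1/2}$ times the smallest such distance. With probability at least $0.999$, therefore, $\sigma_{\min}(K)\ge\Theta^{-1}$, and hence $\sigma_{\min}(T)\ge\Theta^{-1}$. We work on this event.

For (R1), write $Gy=(\alpha,\beta)$, and shift along $\ker H$ so that $\beta$ has zero sum. Then $\|\beta\|=\|\operatorname{Proj}_{\mathcal X}Gy\|$. The equations

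$$T^T\alpha+\mathbf{diag}(b)\beta=0,\qquad\mathbf{diag}(a)\alpha+T\beta=y_{\rm row}$$

give $\|y\|\le\Theta\|\beta\|$, as required.

Suppose (R2) fails. Then $\|\operatorname{Proj}_{\mathcal Y_2}Gy\|\le\xi\|y\|$ on a subspace of $\mathcal Y_1$ of codimension less than $n/10$. Eliminating $\beta$ above gives $y_{\rm row}=E\alpha$, where

$$E=\mathbf{diag}(a)-T\,\mathbf{diag}(b)^{-1}T^T,\qquad0\preceq E\preceq I.$$

Split $\alpha=(\alpha^{(1)},\alpha^{(2)})$ into halves, and now shift so that $\alpha^{(2)}$ has zero sum. On the subspace, $\|\alpha^{(2)}\|\le\xi\|y\|$ and $\|\alpha^{(1)}\|\ge\|y\|/2$. The second half of the equation yields $\|E_{21}\alpha^{(1)}\|\le2\xi\|\alpha^{(1)}\|$. Hence $E_{21}$ is within $2\xi$ of a matrix of rank at most $n/8$.

Let $K_1,K_2$ be the two row halves of $K$. It follows that $K_2DK_1^T$ is within $\Theta\xi$ of rank at most $n/8$, for some diagonal $D$ with entries in $[\Theta^{-1},\Theta]$. We may take $D$ from a grid with $(\Theta/\xi)^n$ points.

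Fix such a $D$, and fix $K_1$ with $\sigma_{\min}(K_1)\ge\Theta^{-1}$. Each row of $K_2DK_1^T$ is the image of an independent row of $K_2$ under a linear surjection with singular values at least $\Theta^{-1}$. The rows of $K_2$ lie in the unit cube and have densities at most $\Theta^n$. So this $n/2\times n/2$ matrix has density at most $\Theta^{n^2}$.

A matrix of this size, with rank at most $n/8$ and norm at most $\Theta$, is a product of two factors having at most $n^2/8$ entries in total, each bounded by $\Theta$. The $\Theta\xi$-neighborhood of these matrices thus has volume at most $(\Theta/\xi)^{n^2/8}(\Theta\xi)^{n^2/4}$. A union bound over $D$ bounds the failure probability by $\Theta^{n^2}\xi^{n^2/8-n}\le0.001$, for large $C_1$.

**Step 2: frames that vary smoothly.** Set

$$k=2p+1,\qquad d=N=\Big\lfloor\frac n{10(k+1)}\Big\rfloor,\qquad m=(k+1)N.$$

Partition $\mathcal Q$ into congruent cubes of side $\ell$. Call a cube *good* if it contains a regular point, and fix one such point in it. On each good cube we construct mutually $G$-orthogonal subspaces of $\mathcal Y_1$, $\mathcal Y_2$, and $\mathcal X$, each of dimension $m$.

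The first subspace is constant. It is spanned by the top $m$ right singular vectors in (R2) at the fixed point. Being $G$-orthogonal to it imposes $m$ constraints on $\mathcal Y_2$. For small $\ell$, their matrix $F$ has least singular value at least $\xi/2$ throughout the cube. The projector $I-F^T(FF^T)^{-1}F$ is therefore $\Theta$-Lipschitz. Choose $m$ orthonormal vectors in $\ker F$ at the fixed point, and apply this projector to them. This gives a nearly orthonormal, $\Theta$-Lipschitz basis of the second subspace.

Construct the third subspace in the same way. It is subject to $2m$ constraints, whose least singular value is at least $\xi/4$ by (R1). Finally, multiply each basis by the inverse square root of its $G$-Gram matrix.

For $0\le t\le k$, choose disjoint groups $Y_t$ of $N$ basis vectors, from $\mathcal Y_1$ for odd $t$ and from $\mathcal Y_2$ for even $t$. Split the third basis into groups $X_t$ of size $N$. Regard these as $n\times N$ matrices, and put

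$$Y=[Y_0\ \cdots\ Y_k],\qquad X=[X_0\ \cdots\ X_k],\qquad W=\mathbf{diag}(Y,X).$$

Then $W^TGW=I$. On each good cube, $W$ is $\Theta$-bounded and $\Theta$-Lipschitz.

**Step 3: planting the chain.** Use Lemma 9 with $V_t=U_t$, $\omega_0=w_0$, $\lambda=\tau$, and $\gamma=1$. Put $\sigma=\tau\vartheta^k$, so that $\sigma^2\ge e^{-Cp\Lambda}$. With entrywise logarithm and division, define

$$T'=T+\tau YB_0X^T-\sigma a(X_0w_0)^T,\qquad M'=M-\log(T'/T).$$

For the cost $M'$, the plan at $x^*(M)$ is $T'$. The columns of $Y$ and $X$ have zero sum, so the gradient there is $-\sigma W(0,\omega)$. The Hessian there is

$$H+W\Phi W^T+O(\Theta\sigma),\qquad\Phi=\tau\begin{bmatrix}0&B_0\\B_0^T&0\end{bmatrix}.$$

By Lemma 6(ii), $h=x^*(M')-x^*(M)$ has norm at most $\Theta\sigma$. Expand the optimality equation to first order and multiply by $W^TG$. This gives

$$(I+\Phi)W^Th=\sigma(0,\omega)+O(\Theta\sigma^2).$$

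Eliminating the first component and applying Lemma 9,

$$X_k^Th_{\rm col}=\frac{c_k\sigma\vartheta^k}{1-\tau^2}\,w_k+O(\Theta\sigma^2).$$

A point with marginal error at most $\sigma^2$ for $M'$ is within $\Theta\sigma^2$ of $x^*(M')$, after normalization. Together with $M$, it therefore determines $w_k$ to within $\Theta\tau\le0.1$.

**Step 4: the planted instance is typical.** Fix $U_1,\dots,U_k$. On each good cube, the displacement $M'-M$ has size and Lipschitz constant at most $\Theta\tau$. Let $\mathcal Q'$ consist of the points of good cubes whose distance from their cube's boundary exceeds this bound. For large $C_3$, we have $\Pr(M\in\mathcal Q')\ge0.98$. On $\mathcal Q'$, the map $M\mapsto M'$ keeps each point in its cube, is injective, and has Jacobian at least $(1-\Theta\tau)^{n^2}\ge0.99$.

Suppose an algorithm attains marginal error at most $\sigma^2$ with probability above $0.1$. Fix its random string so that this remains true. For every choice of the $U_t$, the probability that $M\in\mathcal Q'$ and the algorithm succeeds on $M'$ is at least

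$$0.98-0.9/0.99>0.07.$$

By averaging, we can fix $M\in\mathcal Q'$ so that the success probability over the $U_t$ exceeds $0.07$.

The first half of the rows of $M'$ depends only on the $U_t$ with odd $t$, and the second half only on those with even $t$. Announcing the state after each half gives a two-player protocol with $2p<k$ messages. It is short, and it estimates $w_k$ to within $0.1$ with probability above $0.07$.

However, Lemma 7 and $S\le cn^2/p^5$ give

$$\mathbb E\|w_k-w_k'\|^2\le\frac{12k^2pS}{N^2}\le10^{-4},$$

where $w_k'$ is uniform on the sphere and independent of the transcript. Thus $\|w_k-w_k'\|>0.1$ with probability at most $0.01$. By Chebyshev's inequality, $w_k'$ lies within $0.2$ of any given point with probability at most $2/N\le0.01$. The success probability is therefore at most $0.02$, a contradiction. The argument uses only the messages between the two halves, so it also covers two machines. □
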